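# A Sharp Criterion for Attainment of the Cramer–Rao Bound by Nonparametric Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when maximum likelihood (ML) attains the Cramer–Rao (CR) bound for a linear functional of an unknown mixing distribution, such as an emission image that is not restricted to finitely many pixels. We give a criterion in terms of the recursion that Hero and Fessler introduced for computing the bound. If a model with bounded likelihood ratios has entropy exponent $\alpha<2$, and the recursion converges like $k^{-\gamma}$ with $\gamma>\alpha$, then ML is asymptotically normal and its mean-square error attains the bound. For every $\gamma<\alpha$ there is a model in which ML is not even root-$N$ consistent. The main tool is a finite-sample inequality that holds in every mixture model and requires no information equation to be solved at the estimator. For tomographic systems with a smooth positive response, we show that the variance of ML attains the CR bound whenever the bound is finite. We also prove that the Kiefer–Wolfowitz estimator of a Gaussian mixture is asymptotically normal and efficient for all moments, in any dimension, when the mixing distribution is sub-Gaussian and not singular.

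**Index Terms**—Estimator covariance bounds, complete–incomplete-data problem, nonparametric maximum likelihood, mixture models, image reconstruction.

## I. INTRODUCTION

In emission computed tomography (ECT), a few features of an image must be estimated in the presence of a very large number of nuisance parameters. Hero and Fessler [1] showed how to compute the CR bound for such features by a monotone recursion built from the complete data of the ML-EM algorithm [2]. The bound is used to predict achievable performance, so one wants to know whether the ML reconstruction achieves it. Classical theory answers this when the pixels are fixed and the number of counts grows. That theory requires the positivity constraints to be inactive, which fails on a fine grid. Without a grid, the reconstruction is the nonparametric ML estimator of a mixing distribution [3]. This estimator is typically discrete, and is singular with respect to a continuous object.

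The CR bound itself is well understood in this setting [4]. Its attainment by ML has been established one model at a time, for example for Poisson mixtures [5] and interval censoring [6]. The general theorem of van de Geer [7] assumes that least favorable directions exist, and can be controlled, at random convex combinations of the estimator and the truth. This is hard to verify without an explicit inversion formula. Nickl [8] and Söhl [9] worked with perturbations of the truth for Sobolev balls and monotone densities, where the estimated density can be bounded away from zero. For Gaussian mixtures, the density is known to converge at the parametric rate up to logarithms [10], [11], and parametric rates for functionals were recently obtained at finitely supported mixing distributions [12]. To our knowledge, asymptotic normality at a continuous mixing distribution has been unavailable even for the second moment.

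In this paper we first prove a linearization inequality that is valid in every mixture model and has universal constants (Theorem 1). It involves only perturbations of the true distribution. We then use the iterates of [1] as the perturbations. This shows that ML attains the CR bound when the convergence exponent of the recursion exceeds the entropy exponent of the model (Theorem 2). A construction shows that the threshold cannot be improved, and that the error exponent below it is exact (Theorem 3). In particular, a finite CR bound does not by itself make ML efficient.

Two applications end the paper. For ECT with a smooth positive response, the variance of ML attains every finite CR bound, however slowly the recursion converges, so that only bias can prevent efficiency (Theorem 4). For Gaussian mixtures, the unconstrained ML estimator is efficient for a class of functionals that includes all moments and all values of the characteristic function (Theorem 5).

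## II. THE CR BOUND AND THE ML ESTIMATOR

### A. Background and General Assumptions

An unobserved variable $X\in\mathcal X$ has an arbitrary probability distribution $\theta$. Given $X=x$, the observation $Y\in\mathcal Y$ has a known density $f(y|x)$ with respect to a measure $\mu$. The densities

$$p_\theta(y)=\int f(y|x)\,d\theta(x)$$

form a convex set $\mathcal P$. We observe independent $Y_1,\dots,Y_N$ with density $p_0=p_{\theta_0}$ and wish to estimate $\Psi_0=\int\psi\,d\theta_0$. The Poisson model of ECT takes this form after conditioning on the total count.

Write $P_0$ for the law of $Y$, $P_N$ for the empirical measure, and $Pg=\int g\,dP$. Unmarked norms and inner products are those of $L^2(P_0)$ or $L^2(\theta_0)$. Constants $c,C$ may change from line to line. Estimators and suprema are assumed measurable.

For an estimator $\hat\theta$, let $\hat p=p_{\hat\theta}$, let $\hat P$ be the corresponding law, and let $\hat\Psi=\int\psi\,d\hat\theta$. We call $\hat\theta$ an *ML estimator with tolerance* $\varepsilon$ if $0<\hat p(Y_i)<\infty$ for all $i$ and

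$$\sup_x P_N\big[f(\cdot|x)/\hat p\big]\le 1+\varepsilon. \tag{1}$$

Exact maximizers of the likelihood are those with tolerance zero [13]. Integrating (1) gives $P_N(p/\hat p)\le1+\varepsilon$ for every $p\in\mathcal P$.

As in [14], we replace the likelihood ratio by a bounded function of it. With $0/0=0$, define

$$u_p=\frac{p-p_0}{p+p_0},\qquad \rho(p)^2=\int u_p^2\,(p+p_0)\,d\mu .$$

Then $|u_p|\le1$ and $\|u_p\|\le\rho(p)$. Let $\xi_i$ be independent random signs. A number $\delta\ge N^{-1/2}$ is an *admissible radius* for $\mathcal Q\subset\mathcal P$ if

$$E\sup_{p\in\mathcal Q,\ \rho(p)\le r}\Big|\frac1N\sum_{i=1}^N\xi_i u_p(Y_i)\Big|\le r\delta\qquad\text{for all } r\ge\delta. \tag{2}$$

Any number larger than an admissible radius is also admissible.

Finally, we recall two facts about $W=\sup_{F\in\mathcal F}|(P_N-P_0)F|$ for a class with $|F|\le1$ and $\|F\|\le r$. Let $N_{[\,]}(\eta)$ be its $L^2$ bracketing number and let $J=\int_0^r\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$. By [15, Lemma 3.4.2],

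$$EW\le C\big\{J/\sqrt N+J^2/(Nr^2)\big\}. \tag{3}$$

By Talagrand's inequality [16, Ch. 12], outside an event of probability at most $e^{-t}$,

$$W\le C\big\{EW+r\sqrt{t/N}+t/N\big\}. \tag{4}$$

Let $\mathcal H(\eta)$ be the logarithm of the Hellinger bracketing number of $\mathcal Q$. The function $u_p$ is increasing in $p$, and $|u_p-u_q|\sqrt{p_0}\le2|\sqrt p-\sqrt q|$. Applying (3) to the functions $\xi u_p(y)$, and using concavity of $J$ in $r$, we find that $\delta$ is admissible whenever

$$\int_0^\delta\sqrt{1+\mathcal H(\eta)}\,d\eta\le c\sqrt N\delta^2. \tag{5}$$

We say that the model has *entropy exponent* $\alpha\in(0,2)$ if $\mathcal H(\eta)=O(\eta^{-\alpha})$ for $\mathcal Q=\mathcal P$. In that case $\delta=CN^{-1/(2+\alpha)}$ is admissible.

### B. The CR Lower Bound

Define the score operator and its adjoint by

$$Sh(y)=\frac{\int h(x)f(y|x)\,d\theta_0(x)}{p_0(y)},\qquad S^*g(x)=\int g(y)f(y|x)\,d\mu(y).$$

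Where $p_0=0$, set $Sh=\int h\,d\theta_0$. Both operators are conditional expectations, and hence contractions.

Let $\psi\in L^2(\theta_0)$ and $\bar\psi=\psi-\Psi_0$. For bounded $h$ with mean zero, the submodel $(1+th)\theta_0$ has complete-data Fisher information $\|h\|^2$ and incomplete-data Fisher information $\|Sh\|^2$ at $t=0$. The CR bound for $N$ observations is therefore $B/N$, where

$$B=\sup_h\ \langle\bar\psi,h\rangle^2/\|Sh\|^2 .$$

**Recursive Algorithm [1]:** Put $A=I-S^*S$ and $h_0=0$. For $k=0,1,2,\dots$,

$$h_{k+1}=Ah_k+\bar\psi,\qquad B_k=\langle\bar\psi,h_k\rangle. \tag{6}$$

For a pixel model, $A$ is the matrix $I-F_X^{-1}F_Y$ of [1], expressed in terms of relative changes of intensity. The next lemma collects standard facts about the bound [4] and about iterations of this type [17].

**Lemma 1:** The sequence $B_k$ increases to $B$. If $B<\infty$, there is a unique $g_\psi$ in the closure of the range of $S$ such that $S^*g_\psi=\bar\psi$ in $L^2(\theta_0)$. It satisfies $P_0g_\psi=0$ and $\|g_\psi\|^2=B$. With $\tilde A=I-SS^*$,

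$$h_k=S^*\sum_{j<k}\tilde A^jg_\psi,\qquad g_\psi-Sh_k=\tilde A^kg_\psi,\qquad B-B_k=\langle g_\psi,\tilde A^kg_\psi\rangle. \tag{7}$$

In particular, $\|\tilde A^kg_\psi\|^2=B-B_{2k}$.

*Proof:* Let $\nu$ be the spectral measure of $S^*S$ at $\bar\psi$. It is supported on $[0,1]$. The spectral theorem and the Cauchy–Schwarz inequality give $B=\int t^{-1}d\nu$, while $B_k=\int\sum_{j<k}(1-t)^j\,d\nu$. This proves the first assertion. If $B<\infty$, then

$$\|Sh_k-Sh_l\|^2=\int t^{-1}\{(1-t)^k-(1-t)^l\}^2d\nu ,$$

so $Sh_k$ converges to a limit $g_\psi$ with squared norm $B$. Also $S^*Sh_k=\bar\psi-A^k\bar\psi\to\bar\psi$. Uniqueness holds because $S^*$ is injective on the closure of the range of $S$. The mean is zero because $S1=1$. Finally, (7) follows from $AS^*=S^*\tilde A$. ∎

The function $g_\psi$ is the efficient influence function. An estimator is *efficient* if $\hat\Psi-\Psi_0=P_Ng_\psi+o_P(N^{-1/2})$.

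### C. A Linearization Inequality

A Taylor expansion of the likelihood equations leaves a remainder containing $1/\hat p$, which in general cannot be bounded. We avoid bounding it by testing (1) only against nonnegative functions. The remainders then have a favorable sign. Write $\hat u=u_{\hat p}$.

**Lemma 2:** Let $\hat\theta$ have tolerance $\varepsilon$. If $w\ge0$ is bounded and $wp_0\in\mathcal P$, then

$$(P_N-\hat P)w\le2(P_N-P_0)(w\hat u)+\varepsilon. \tag{8}$$

Moreover,

$$\rho(\hat p)^2\le2(P_N-P_0)\hat u+\varepsilon. \tag{9}$$

*Proof:* We have the pointwise identities

$$\frac{p_0}{\hat p}=1-2\hat u+\frac{2\hat u^2}{1+\hat u}\quad\text{where }\hat p>0,\qquad \hat p-p_0=2\hat up_0+\hat u^2(\hat p+p_0). \tag{10}$$

The last term in each is nonnegative. The first identity and (1) give

$$P_Nw-2P_N(w\hat u)\le P_N(wp_0/\hat p)\le1+\varepsilon .$$

The second identity and $P_0w=1$ give $\hat Pw\ge1+2P_0(w\hat u)$. Subtraction proves (8).

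For $w=1$, the displayed inequality reads $2P_N\hat u\ge-\varepsilon$. Integrating the second identity gives $\rho(\hat p)^2=-2P_0\hat u$. Together these prove (9). ∎

**Theorem 1:** There is a universal constant $C$ with the following property. In any mixture model, let $\delta$ be admissible for $\mathcal Q$, let $\hat\theta$ have tolerance $\delta^2$, and let $h$ be bounded. Outside an event of probability at most $4e^{-N\delta^2}+\Pr(\hat p\notin\mathcal Q)$,

$$\rho(\hat p)\le C\delta,\qquad |(\hat P-P_N)Sh|\le C\|h\|_\infty\delta^2. \tag{11}$$

If $g$ is bounded, then outside a further event of probability at most $2e^{-N\delta^2}$,

$$|(\hat P-P_N)g|\le C\delta\,\|g-Sh\|+C\delta^2\big(\|g\|_\infty+\|h\|_\infty\big). \tag{12}$$

*Proof:* The measure $\hat P-P_N$ annihilates constants. To prove (11) we may therefore assume that $h$ has mean zero and $|h|\le1$. The functions $w_\pm=1\pm Sh$ take values in $[0,2]$. Also $w_\pm p_0\in\mathcal P$, since these are the densities generated by $(1\pm h)\theta_0$. Put

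$$W_\pm(r)=\sup_{p\in\mathcal Q,\ \rho(p)\le r}|(P_N-P_0)(w_\pm u_p)| .$$

Symmetrization, the contraction principle for the multipliers $w_\pm(Y_i)$, and (2) give $EW_\pm(r)\le4r\delta$ for $r\ge\delta$.

Apply (4) to the functions $w_\pm u_p/2$, with $r=2^j\delta$ and $t=2^jN\delta^2$, for $j=0,1,\dots$. Since $N\delta^2\ge1$, the exceptional probabilities sum to at most $4e^{-N\delta^2}$. On the remaining event, monotonicity in $r$ gives

$$W_\pm(r)\le Cr^{3/2}\delta^{1/2}\qquad\text{for all }r\ge\delta .$$

Suppose also that $\hat p\in\mathcal Q$. Because $w_++w_-=2$, inequality (9) yields

$$\rho(\hat p)^2\le C\max\{\rho(\hat p),\delta\}^{3/2}\delta^{1/2}+\delta^2 ,$$

and so $\rho(\hat p)\le C\delta$. Now (8), applied to $w_+$ and $w_-$, gives

$$\pm(P_N-\hat P)Sh\le2W_\pm(C\delta)+\delta^2\le C\delta^2 .$$

This proves (11).

For (12), put $v=g-Sh$ and write

$$(\hat P-P_N)g=(\hat P-P_N)Sh+(\hat P-P_0)v-(P_N-P_0)v. \tag{13}$$

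By the second identity in (10), the middle term is at most $2\|v\|\rho(\hat p)+\|v\|_\infty\rho(\hat p)^2$ in absolute value. By Bernstein's inequality, the last term is at most $C(\|v\|\delta+\|v\|_\infty\delta^2)$ in absolute value, except with probability $2e^{-N\delta^2}$. Since $\|v\|_\infty\le\|g\|_\infty+\|h\|_\infty$, (12) follows. ∎

### D. Discussion

1) Inequality (9) and the resulting rate for $\hat p$ are essentially those of [14]. Testing optimality against perturbations of the truth, and approximating a general functional by such perturbations, are ideas used in [8], [9]. The new step is (8). It removes the need for lower bounds on $\hat p$ or $p_0$, and for any information about the support of $\hat\theta$.

2) The proof uses only convexity of $\mathcal P$, the inequalities $P_N(p/\hat p)\le1+\varepsilon$, and the inclusions $w_\pm p_0\in\mathcal P$. It therefore applies to other convex models as well.

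3) The expression under the supremum in (1) is the factor by which an ML-EM step multiplies the intensity at $x$. Theorem 1, and Theorem 2 below, thus apply to ML-EM stopped when this factor nowhere exceeds $1+\delta^2$.

## III. ATTAINMENT OF THE CR BOUND

### A. A Sufficient Condition

Theorem 1 calls for a direction $h$ of moderate size whose score is close to $g_\psi$. The recursion (6) produces such directions, and its rate of convergence controls both requirements.

We call the problem *regular* if:

1) $\mathcal X$ is a compact metric space, $\theta_0$ has full support, and $\psi$ is continuous;
2) the map $x\mapsto f(\cdot|x)$ is continuous into $L^1(\mu)$;
3) $f(y|x)\le\kappa p_0(y)$ for some constant $\kappa$.

**Theorem 2:** Consider a regular problem with entropy exponent $\alpha\in(0,2)$. Assume that $B<\infty$ and $B-B_k=O(k^{-\gamma})$ for some $\gamma\in(0,2)$. Then every ML estimator with tolerance $O(N^{-2/(2+\alpha)})$ satisfies

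$$\hat\Psi-\Psi_0=P_Ng_\psi+R_N,\qquad (ER_N^2)^{1/2}=O\Big(N^{-\frac{2+\gamma}{2(2+\alpha)}}\Big). \tag{14}$$

In particular, if $\gamma>\alpha$, then ML is efficient and

$$\sqrt N(\hat\Psi-\Psi_0)\Rightarrow\mathcal N(0,B),\qquad N\,E(\hat\Psi-\Psi_0)^2\to B .$$

*Proof:* For $v\in L^2(P_0)$, the Cauchy–Schwarz inequality and condition 3) give

$$\|S^*v\|_\infty\le\sqrt\kappa\,\|v\|,\qquad |S^*v(x)-S^*v(x')|^2\le\kappa\|v\|^2\,\|f(\cdot|x)-f(\cdot|x')\|_{L^1(\mu)} .$$

Thus $S^*g_\psi$ is continuous. It equals the continuous function $\bar\psi$ almost everywhere for a measure of full support, and hence everywhere. It follows that $\hat\Psi-\Psi_0=\hat Pg_\psi$, so $R_N=(\hat P-P_N)g_\psi$.

Put $v_k=g_\psi-Sh_k$. By (7),

$$\|v_k\|=(B-B_{2k})^{1/2},\qquad \|h_k\|_\infty\le\sqrt\kappa\sum_{j<k}(B-B_{2j})^{1/2}. \tag{15}$$

These quantities are $O(k^{-\gamma/2})$ and $O(k^{1-\gamma/2})$, respectively.

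Take $\mathcal Q=\mathcal P$, $\delta=CN^{-1/(2+\alpha)}$ and $k=\lceil1/\delta\rceil$. Use the decomposition (13) with $g=g_\psi$ and $h=h_k$. Its middle term satisfies

$$|(\hat P-P_0)v_k|=\Big|\int v_k\hat u\,(\hat p+p_0)\,d\mu\Big|\le\sqrt{1+\kappa}\,\|v_k\|\,\rho(\hat p).$$

Its last term has mean square at most $\|v_k\|^2/N\le\delta^2\|v_k\|^2$. On the exceptional event of (11), the first two terms are $O(k)$, since $\rho^2\le2$. Hence

$$(ER_N^2)^{1/2}\le C\big(k^{1-\gamma/2}\delta^2+k^{-\gamma/2}\delta+ke^{-N\delta^2/2}\big)=O(\delta^{1+\gamma/2}).$$

This is (14). If $\gamma>\alpha$, the remainder is $o(N^{-1/2})$ in mean square, and the last assertions follow from $\|g_\psi\|^2=B$. ∎

### B. A Converse

The next theorem shows that the comparison of $\gamma$ with $\alpha$ reflects a real obstruction. Many small positivity biases can add up to more than the statistical error.

**Theorem 3:** Let $0<\gamma<\alpha<2$. There is a regular problem with entropy exponent $\alpha$, $B<\infty$ and $B-B_k=O(k^{-\gamma})$ that has the following property. Along a sequence of sample sizes, with probability tending to one, every exact ML estimator satisfies

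$$\hat\Psi-\Psi_0\ge N^{-\frac{2+\gamma}{2(2+\alpha)}-o(1)} .$$

Thus ML is not root-$N$ consistent, and the exponent in (14) cannot be improved in this range.

*Proof:* *1) The model.* For $j\ge1$, put $a_j=4^{-j!}$ and $n_j=\lceil a_j^{-\alpha}\rceil$. An observation is a triple $(j,i,\sigma)$, consisting of a block $j$, a cell $i\le n_j$ and a sign $\sigma=\pm1$. A point $x$ has coordinates

$$\tau_j\in[-a_j/10,\,1/4],\qquad z_{ji}\in[0,a_j],$$

and $\mathcal X$ is the product of these intervals. Put $t_{ji}=\tau_j+z_{ji}$ and

$$f(j,i,\sigma\,|\,x)=\frac{2^{-j}}{2n_j}\,(1+\sigma t_{ji}).$$

Since $f$ is affine in $x$, a mixture equals $f(\cdot|x)$ at the barycenter $x$ of the mixing distribution.

Under $\theta_0$, let all coordinates be independent with full support. Let the $z_{ji}$ in block $j$ be identically distributed with mean $a_j/20$. Let $\tau_j$ have mean $-a_j/20$ and variance between $ca_j$ and $Ca_j$. Such a law is obtained by averaging the law on the two endpoints with any fully supported law, both having the required mean. Then $p_0=2^{-j}/(2n_j)$ and $f/p_0\in[1/2,3/2]$.

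To form Hellinger brackets of size $C\eta$, use the bracket $[p_0/2,3p_0/2]$ on all blocks with $2^{-j}<\eta^2$. On the other blocks, discretize each coordinate with step $\eta$. For small $\eta$ this gives

$$\mathcal H(\eta)\le C\log^2(1/\eta)+\sum_{j:\,a_j>\eta}n_j\log(2a_j/\eta)=O(\eta^{-\alpha}).$$

*2) The functional.* Let $s_j$ equal $\sigma$ on block $j$ and zero elsewhere, and let $\bar t_j=n_j^{-1}\sum_it_{ji}$. Direct calculation gives $\|s_j\|^2=2^{-j}$, $S^*s_j=2^{-j}\bar t_j$, and

$$SS^*s_j=\lambda_js_j,\qquad \lambda_j=2^{-j}\big(\operatorname{var}\tau_j+n_j^{-1}\operatorname{var}z_{j1}\big)\asymp2^{-j}a_j .$$

Define the continuous function

$$\psi=\sum_l2^{-l}\lambda_l^{\gamma/2}\,\bar t_l. \tag{16}$$

The problem is regular, $\Psi_0=0$, and $g_\psi=\sum_l\lambda_l^{\gamma/2}s_l$. By (7),

$$B-B_k=\sum_l2^{-l}\lambda_l^\gamma(1-\lambda_l)^k\le\sup_{\lambda>0}\lambda^\gamma e^{-k\lambda}=O(k^{-\gamma}).$$

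*3) The estimator.* Let $\hat\tau_l$ and $\hat t_{li}$ be the coordinates of the barycenter of $\hat\theta$. Then $\hat\Psi$ is (16) evaluated at $\hat t$. Let $m_{li}$ be the average observed sign in a nonempty cell $(l,i)$. Maximizing the likelihood over $z_{li}$ shows that $\hat t_{li}$ is the point of $[\hat\tau_l,\hat\tau_l+a_l]$ nearest to $m_{li}$. Therefore

$$\hat t_{li}\ge-a_l/10\ \text{ in every cell},\qquad \hat t_{li}\ge\min\{m_{li},\,9a_l/10\}\ \text{ in nonempty cells}. \tag{17}$$

Take $N=2^jn_ja_j^{-2}=a_j^{-(2+\alpha)+o(1)}$ and let $j\to\infty$. By Chernoff's bound, with probability tending to one all cell counts in the blocks $l\le j$ are $1+o(1)$ times their means. Given the counts, the signs are independent and symmetric.

In block $j$ the mean cell count is $a_j^{-2}$. By the central limit theorem and the law of large numbers, the fraction of its cells with $m_{ji}\ge a_j$ tends in probability to $\Pr\{\mathcal N(0,1)\ge1\}>0.15$. By (17), the average of the $\hat t_{ji}$ is then at least $0.15a_j-0.1a_j=a_j/20$. Block $j$ therefore contributes at least $a_j^{1+\gamma/2+o(1)}$ to $\hat\Psi$.

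The blocks $l<j$ contain $N^{o(1)}$ cells, each with $N^{1-o(1)}$ observations. By Hoeffding's inequality and (17), with probability tending to one they contribute at least $-N^{-1/2+o(1)}$. By (17), the blocks $l>j$ contribute at least $-a_{j+1}=-a_j^{j+1}$. Since $\gamma<\alpha$, both bounds are negligible compared with the contribution of block $j$. ∎

### C. Remarks

1) In Theorem 3, the linear estimator $P_Ng_\psi$ is unbiased for every $\theta$ and has variance exactly $B/N$ at $\theta_0$. The CR bound is therefore attainable, and it is ML that fails to attain it.

2) The threshold is sharp over the class of models with given exponents. In a particular model, directions other than $h_k$ may give a better bound in Theorem 1.

3) The results extend by linearity to finitely many functionals. The limiting covariance is then the matrix CR bound, with entries $\langle g_{\psi_i},g_{\psi_j}\rangle$.

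## IV. APPLICATION TO ECT AND GAUSSIAN DECONVOLUTION

### A. ECT Image Reconstruction

Let $\mathcal X$ be the compact field of view, and let $\mathcal Y=[0,1]^q$ parametrize the recorded events. For a ring scanner, $y$ may be a pair of detector angles. We call the response *smooth and positive* if $f$ is continuous, $f\ge c>0$, and each derivative of $f$ in $y$ is bounded uniformly in $(x,y)$. This models finite detector resolution together with some scatter. We assume that $\theta_0$ has full support and that the weighting function $\psi$ of the region of interest is continuous. The object need not be smooth, and the system need not be shift invariant or invertible.

The problem is then regular. The functions $\sqrt{p_\theta}$ have uniformly bounded derivatives of every order, so every $\alpha\in(0,2)$ is an entropy exponent [15, Theorem 2.7.1].

**Theorem 4:** For a smooth positive response, exact ML, and every continuous $\psi$ with $B<\infty$,

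$$N\operatorname{var}(\hat\Psi-P_Ng_\psi)\to0 .$$

Consequently $N\operatorname{var}\hat\Psi\to B$ and $\sqrt N(\hat\Psi-E\hat\Psi)\Rightarrow\mathcal N(0,B)$. If $B-B_k=O(k^{-\gamma})$ for some $\gamma>0$, then also $\sqrt N(E\hat\Psi-\Psi_0)\to0$.

*Proof:* The last assertion follows from Theorem 2. For the others, we show that ML is close to a metric projection of Gaussian noise.

Fix a small $\eta>0$. Write $a\lesssim b$ if $a\le C_\eta N^{C\eta}b$, where $C$ does not depend on $\eta$. Let $\mathcal V$ be the space of polynomials of degree at most $N^\eta$ in each variable, and let $\{b_i\}$ be an orthonormal basis of $\mathcal V$ in $L^2(P_0)$. Then $\dim\mathcal V\lesssim1$. Expansion in Legendre polynomials gives $\|w\|_\infty\lesssim\|w\|$ for $w\in\mathcal V$.

The set $\mathcal C=\{p_\theta/p_0-1\}$ is compact and convex in $L^2(P_0)$ and contains zero. By Jackson's approximation theorem, for large $N$ each $e\in\mathcal C$ is within $N^{-3}$ of $\mathcal V$ in the supremum norm. Hence $\|e\|_\infty\lesssim\|e\|+N^{-3}$. Let $\Pi$ be the metric projection onto $\mathcal C$, and put

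$$\hat e=\hat p/p_0-1,\qquad \zeta=\sum_i\big[(P_N-P_0)b_i\big]\,b_i,\qquad \Delta=\Pi\zeta-\hat e .$$

Apply Hoeffding's inequality, and apply (11) with $\delta=N^{-1/2+\eta}$, noting that $\|\hat e\|^2\le(1+\kappa)\rho(\hat p)^2$. Outside an event whose probability decays faster than every power of $N$, we obtain

$$|(P_N-P_0)b_i|+|(P_N-P_0)(b_ib_j)|+\|\hat e\|\lesssim N^{-1/2}\qquad\text{for all }i,j .$$

Since $\|\Pi\zeta\|\le\|\zeta\|$, it follows that $\|\hat e\|_\infty+\|\Delta\|_\infty\lesssim N^{-1/2}$. Now $P_0\Delta=0$, and $(P_N-P_0)w=\langle\zeta,w\rangle$ for $w\in\mathcal V$. Replacing $\Delta$ and $\hat e$ by their approximations in $\mathcal V$ therefore gives

$$|P_N\Delta-\langle\zeta,\Delta\rangle|+|P_N(\Delta\hat e)-\langle\hat e,\Delta\rangle|\lesssim N^{-3/2}.$$

Condition (1), tested against the density $(1+\Pi\zeta)p_0$, says that $P_N[\Delta/(1+\hat e)]\le0$. Since $1/(1+\hat e)=1-\hat e+O(\hat e^2)$, we get

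$$\langle\zeta-\hat e,\Delta\rangle\lesssim N^{-3/2}.$$

The defining inequality of the projection gives $\langle\Pi\zeta-\zeta,\Delta\rangle\le0$. Adding the two inequalities yields $\|\Delta\|^2\lesssim N^{-3/2}$. As $\mathcal C$ is bounded, $NE\|\Delta\|^2\to0$ when $\eta$ is small enough.

We now use a theorem of Zhai [18]. A normalized sum of $N$ independent, identically distributed, centered vectors in $\mathbb R^D$, each of norm at most $M$, is within $5M\sqrt D(1+\log N)/\sqrt N$ of the Gaussian law with the same covariance, in quadratic Wasserstein distance. For $\sqrt N\zeta$ we have $M,D\lesssim1$, and the covariance is at most $I$. Since $\Pi$ is a contraction, there is thus a coupling with a centered Gaussian vector $Z_N$, of covariance at most $I$, such that

$$NE\big\|\hat e-\Pi(Z_N/\sqrt N)\big\|^2\to0. \tag{18}$$

For $v\in L^2(P_0)$, the function $z\mapsto\sqrt N\langle v,\Pi(z/\sqrt N)\rangle$ is $\|v\|$-Lipschitz. The Gaussian Poincaré inequality [16] and (18) give

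$$\limsup_N N\operatorname{var}(\hat Pv)\le\|v\|^2. \tag{19}$$

As in Theorem 2, $\hat\Psi-\Psi_0=\hat Pg_\psi$. Use (13) with $g=g_\psi$ and $h=h_k$, now with $k$ fixed. By (11), the first term is $o(N^{-1/2})$ in mean square. By (19) and (15),

$$\limsup_N\big\{N\operatorname{var}(\hat\Psi-P_Ng_\psi)\big\}^{1/2}\le2(B-B_{2k})^{1/2}.$$

Letting $k\to\infty$ completes the proof. ∎

### B. Gaussian Deconvolution

Now let $\mathcal X=\mathcal Y=\mathbb R^d$ and $f(y|x)=\phi(y-x)$, where $\phi$ is the standard Gaussian density. The likelihood is maximized over all probability measures on $\mathbb R^d$, with no constraint or penalty. The likelihood ratios are unbounded, so we apply Theorem 1 directly.

**Theorem 5:** Assume that $\int e^{c|x|^2}d\theta_0<\infty$ for some $c>0$, and that $\theta_0$ has a nonzero absolutely continuous part. Let $g$ be infinitely differentiable, with $g$ and each of its derivatives of at most polynomial growth, and let $\psi=\phi*g$. Then $B=\operatorname{var}g(Y)$, and every exact ML estimator satisfies

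$$\int\psi\,d\hat\theta=\frac1N\sum_{i=1}^Ng(Y_i)+o_P(N^{-1/2}).$$

In particular, ML is efficient and $\sqrt N(\hat\Psi-\Psi_0)\Rightarrow\mathcal N(0,B)$.

The permitted functions $\psi$ include all polynomials, sines and cosines. They also include the indicator of any measurable region smoothed by a Gaussian kernel wider than $\phi$.

*Proof:* Put $\ell=\log N$.

*1) An admissible radius.* For large $C_0$, with probability tending to one all observations lie in the ball $|y|\le L=C_0\sqrt\ell$. In that case $\hat\theta$ is supported in this ball, since projecting any outside mass onto it would increase every $\hat p(Y_i)$. Let $\mathcal Q$ consist of the mixtures whose mixing distribution is supported there.

We recall the entropy bound for this class (cf. [10], [11]). For $0<\eta\le1$, put $T=\log(N/\eta)$. On the ball $|y|\le C\sqrt T$, expand $e^{-|y-x|^2/2}$ in powers of $|y-x|^2$. Every $p\in\mathcal Q$ is then uniformly within $c\eta^2T^{-d/2}$ of a polynomial of degree $O(T)$. These polynomials form a space of dimension $O(T^d)$, so a volume argument covers $\mathcal Q$ on the ball by $\exp(CT^{d+1})$ brackets of $L^1$ size at most $\eta^2/2$. Outside the ball, the single bracket $[0,\phi(y/2)]$ has $L^1$ size at most $\eta^2/2$. Squared Hellinger size is at most $L^1$ size, so $\mathcal H(\eta)\le C\log^{d+1}(N/\eta)$. By (5), the radius

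$$\delta=C\ell^{(d+1)/2}N^{-1/2}$$

is admissible.

*2) An approximate least favorable direction.* We construct $h=h^{(N)}$ such that

$$\|h\|_\infty\le N^{1/4+o(1)},\qquad \|g-Sh\|=O(\ell^{-d-1}). \tag{20}$$

There is a bounded set $U$ of positive volume on which $d\theta_0\ge c\,dx$. After a translation, its centroid is zero. Jensen's inequality then gives

$$p_0(y)\ge c\,\phi(y)\int_Ue^{x\cdot y-|x|^2/2}dx\ge c'\phi(y). \tag{21}$$

Let $\chi(y)=\chi_0(y/R)$, where $\chi_0$ is a fixed smooth cutoff equal to one on the unit ball and zero outside the ball of radius two. Take $R^2=C_1\log\ell$. Since $Y$ is sub-Gaussian, a large $C_1$ ensures that $\|g-\chi g\|=O(\ell^{-d-1})$.

Expand $G=\chi gp_0/\phi$ in the Hermite polynomials of $L^2(\phi)$:

$$G=\sum_\beta c_\beta H_\beta/\sqrt{\beta!}.$$

All derivatives of $p_0$ are bounded. The derivatives of $G$ of order at most $2m$ are therefore bounded by $C_mR^{C_m}e^{2R^2}$. The operator $y\cdot\nabla-\nabla^2$ has eigenvalue $|\beta|$ on $H_\beta$. Applying it $m$ times gives, for each fixed $m\ge0$,

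$$\sum_\beta|\beta|^{2m}c_\beta^2=O(\ell^{4C_1+1}).$$

Put $k=\lfloor\ell/(2\log\ell)\rfloor$, so that $k!=N^{1/2+o(1)}$ and $C^k=N^{o(1)}$. Taking $m$ large gives

$$\sum_{|\beta|>k}c_\beta^2=O(\ell^{-2d-2}). \tag{22}$$

We next prescribe moments on $U$. The multivariate Remez inequality [19] states that if $U'$ occupies a fixed positive fraction of a cube, then the supremum on the cube of a polynomial of degree $n$ is at most $C^n$ times its supremum on $U'$. Here $C$ depends only on that fraction and on $d$.

Let $Q$ have degree at most $2k$. By Chebyshev's inequality, $|Q|\le C\|Q\|_{L^2(U)}$ on at least half of $U$. Hence the supremum of $|Q|$ on a fixed cube containing $U$ is at most $C^k\|Q\|_{L^2(U)}$. Expansion in Legendre polynomials on that cube gives a bound of the same form for the sum of the absolute values of the coefficients of $Q$.

By the Riesz representation theorem in this space of polynomials, there is consequently a $Q$ with

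$$\int_Ux^\beta Q(x)\,dx=\begin{cases}c_\beta\sqrt{\beta!},&|\beta|\le k,\\ 0,&k<|\beta|\le2k,\end{cases}\qquad \sup_U|Q|\le C^k\sqrt{k!}\,\ell^{C}.$$

Let $h$ be the density of $Q1_U\,dx$ with respect to $\theta_0$. It satisfies the first bound in (20). The generating function of the Hermite polynomials gives

$$\frac{p_0\,Sh}{\phi}=\sum_\beta\frac{H_\beta}{\beta!}\int_Ux^\beta Q(x)\,dx .$$

This series agrees with that of $G$ through degree $k$ and has no terms of degrees $k+1,\dots,2k$. Its remaining terms have squared $L^2(\phi)$ norm at most

$$C^k\,k!\,\ell^{C}\sum_{n>2k}\frac{C^n}{n!}\le\frac{N^{o(1)}}{k!}=N^{-1/2+o(1)}.$$

By (21), $\|\chi g-Sh\|\le C\|G-p_0Sh/\phi\|_{L^2(\phi)}$. Together with (22), this proves (20).

*3) Conclusion.* Let $g_N=g\,1\{|y|\le2L\}$. If $C_0$ is large, then $\int(g-g_N)^2p\le N^{-2}$ for all $p\in\mathcal Q\cup\{p_0\}$ and all large $N$. Also $P_N(g-g_N)=0$ with probability tending to one. Apply (12) to $g_N$ and the direction in (20). With probability tending to one,

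$$|(\hat P-P_N)g|\le C\delta\,\ell^{-d-1}+\delta^2N^{1/4+o(1)}+N^{-1}=o(N^{-1/2}).$$

Since $\hat Pg=\int\psi\,d\hat\theta$, this is the stated expansion. Finally, (20) shows that $g$ lies in the closure of the range of $S$. As $S^*g=\psi$, Lemma 1 gives $g_\psi=g-P_0g$ and $B=\operatorname{var}g(Y)$. ∎

## V. CONCLUSION AND FUTURE WORK

The recursion that computes the CR bound also gives a criterion for ML to attain it. In a regular mixture problem, convergence exponent $\gamma$ and entropy exponent $\alpha<2$ guarantee efficiency when $\gamma>\alpha$, and they do not guarantee even root-$N$ consistency when $\gamma<\alpha$. The underlying inequality holds in every mixture model. It yields efficiency of the Kiefer–Wolfowitz estimator for smooth functionals of Gaussian mixtures. Combined with a projection argument, it shows that the ML variance attains every finite CR bound in a tomographic system with a smooth positive response.

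We have not treated models with $\alpha\ge2$, nor singular responses such as the ideal Radon transform. At $\gamma=\alpha$, Theorem 2 gives the root-$N$ rate but not efficiency. In Theorem 4, when the recursion converges more slowly than every power of $k$, (18) identifies the bias up to $o(N^{-1/2})$ as $\langle g_\psi,E\,\Pi(Z_N/\sqrt N)\rangle$. It remains open whether smoothness of the object makes this term negligible.
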